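# Analyzing decision tree bias when the predictors are correlated

Claude

*Autonomous unpublished manuscript*

**Abstract:** Decision trees fit to purity on uninformative predictors can overestimate the prevalence of a minority class. It has been suggested that correlation among the predictors weakens this bias without changing its direction. We show that correlation can make the bias arbitrarily large, and can also reverse it. We study the unmodified Gini tree on $n$ observations, with a rare class and $n^{\alpha}$ uniform predictors joined by a Gaussian copula with common correlation $\rho\in(0,1)$. We find the limiting ratio of predicted to true prevalence in four regimes. For $\alpha<1/2$ the ratio is 1. For $1/2<\alpha<1+\rho$ it is an explicit integral that falls from above $4/3$ to 0. For $1+\rho<\alpha<1/(1-\rho)$ it is 0, so the tree fits every minority case and yet ignores the class on new data. Beyond $1/(1-\rho)$ it is at least $1/(1-\rho)$. With exponentially many predictors, every such correlation produces a lasting bias towards the minority class at every fixed level of imbalance.

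## 1. Introduction

Rare outcomes are often predicted from many correlated measurements. Gene expression studies are a standard example, with few cases of a disease and far more predictors than patients (Blagus and Lusa, 2010). Tree-based models are popular for such data, and their trees are often fit to purity, meaning that they are grown until each leaf contains one class. A basic requirement of such a model is that it predict the rare class about as often as that class occurs.

Phelps, Lizotte and Woolford (2025) showed that trees can fail this requirement by predicting the minority class too often. Their stochastic analysis assumes independent predictors. After their Theorem 1, they observe that perfectly correlated predictors amount to a single predictor, for which the tree is unbiased. They therefore expect intermediate correlations to give a smaller bias in the same direction. On this view, correlation only lowers the effective number of predictors.

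We ask what correlation actually does to the bias, and find two further effects. First, each observation has its own overall level across the predictors. For a typical minority case to be the most extreme on some predictor, the other cases usually have to be unusually low on it. The split then leaves too much probability on the minority side. Second, a split on one predictor shifts the majority cases in the child node on all the other predictors, but hardly shifts the minority case that prompted the split. The next split can then isolate that case in an almost empty region.

We first review the related literature. We then quantify the first effect with a single positive case, combine both effects for a general rare class, and treat a setting with fixed prevalence. We end with implications and limitations.

## 2. Literature review

Phelps et al. (2024) found in simulations that trees fit to purity overpredict the minority class. Phelps et al. (2025) gave a theoretical explanation for a *restricted tree*, which makes every split on the predictor chosen at the root. They defined the prevalence estimate $P_E$ as the probability that the fitted tree classifies a new observation as positive. With one positive case among $n$ and $m$ independent uniform predictors, they proved that

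$$\mathbb E[P_E]=\frac{3-(1-2/n)^m}{2(n+1)}.\tag{1}$$

Thus the overprediction is by a factor below $3/2$, whatever the value of $m$. For several positive cases they gave a sufficient condition for a bias, and they studied the unrestricted tree by simulation. We use their definition and their model for the labels, but allow dependent predictors and remove the restriction.

Theory for trees with correlated predictors has largely concerned variable importance. Nicodemus and Malley (2009) observed that correlation affects Gini importance. Durst et al. (2026) proved, for stumps with thresholds independent of the response, that correlated predictors compete for a split as if there were fewer of them. This supports the idea of an effective number of predictors, but does not address the size of the resulting leaves. Revelas et al. (2025) examined equicorrelated Gaussian predictors in simulations of regression forests. For imbalanced data, Sakho et al. (2026) analyzed weighted trees with one predictor and an infinite sample.

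The tendency of trees to split near the ends of a noisy predictor is classical (Breiman et al., 1984; Cattaneo et al., 2022), and it drives the first splits in our analysis. Nakkiran and Bansal (2020) conjectured that interpolating classifiers, including trees, approximately reproduce class proportions on natural distributions. We know of no earlier result that determines how correlation changes the prevalence estimate of a tree.

## 3. Investigating the bias under correlation

### 3.1 The data generating process and the tree

Fix $\rho\in(0,1)$ and put $\sigma=\sqrt{1-\rho}$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and let $\Psi=1-\Phi$. For $i\le n$ and $j\le m$, let

$$Z_{ij}=\sqrt\rho\,W_i+\sigma\varepsilon_{ij},\qquad X_{ij}=\Phi(Z_{ij}),$$

where the *factors* $W_i$ and the noise terms $\varepsilon_{ij}$ are independent standard normal variables. The predictors $X_{ij}$ are uniform and positively correlated. Exactly $k\ge1$ cases are labelled positive, independently of the predictors. We write $(Z_1,\dots,Z_m)$ for a new observation.

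The tree is fit to purity on the $X_{ij}$ and examines every predictor at every node. It minimizes Gini impurity, which is the same as maximizing the *score*

$$k_L^2/n_L+k_R^2/n_R,$$

where the children contain $n_L$ and $n_R$ cases, of which $k_L$ and $k_R$ are positive. Ties are broken uniformly at random, and thresholds are midpoints. We work on the $Z$ scale, where the threshold $\tau$ between neighbouring values $M<V$ satisfies

$$\Phi(\tau)=\tfrac12[\Phi(M)+\Phi(V)].\tag{2}$$

Our quantity of interest is $R_n=\mathbb E[P_E]/(k/n)$.

#### *3.1.1 Assumptions and conventions for a rare class*

In Sections 3.2 and 3.3 we assume that $n\to\infty$, $k=n^{o(1)}$, and $m=n^{\alpha+o(1)}$ with $\alpha>0$. Put

$$\ell=\sqrt{2\log n},\qquad \beta=\alpha(1-\rho).$$

The letters $c$ and $C$ denote positive constants that may change between lines.

Call an event *likely* if it fails with probability $O((k\ell)^{-C})$ for every $C$. Choose $\omega=\omega_n$ with $\log(k\ell)\ll\omega^2\ll\ell^2$. Failure probabilities $n^{-c}$ and $e^{-c\omega^2}$ then qualify, even after a union bound over $(k\ell)^{O(1)}$ events. The following lemma, proved in Appendix 1, shows that the complement of a likely event contributes $o(1)$ to $R_n$.

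**Lemma 1** *With probability at least $1-n^{-2}$, the data are such that $P_E\le Ck^3\ell^2/n$, however ties are broken.*

It is likely that $|W_i|\le\omega$ for every positive case. We fix such values, and all estimates are uniform over them. The entries of the positive cases are then independent, and for fixed $x>0$ they satisfy

$$\mathbb P(\pm Z_{ij}>x\ell)=n^{-x^2/\sigma^2+o(1)}.\tag{3}$$

For a negative case or a new observation, we use two standard Gaussian facts.

- **(G1)** Take a fixed number of coordinates, with covariance $\Sigma$, and a convex polyhedron $D$ with nonempty interior. They lie in $\ell D$ with probability $n^{-I+o(1)}$, where $I=\min_Dx^\top\Sigma^{-1}x$. Moving the faces of $\ell D$ by $o(\ell)$ does not change $I$. For two coordinates, the quadratic form is $u^2+(v-\rho u)^2/(1-\rho^2)$.
- **(G2)** Given $Z_1=u$, another coordinate is normal with mean $\rho u$. Given $Z_1=u$ and $Z_2=v$, its mean is $\rho(u+v)/(1+\rho)$. In both cases its variance is at most 1.

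### 3.2 A special case: A single positive case

We first find the size of a leaf when the tree chooses among many predictors that separate the classes. In the next lemma, $V$ represents the value of the positive case and $M$ the largest negative value. The function $H(x)$ represents $n$ times the probability of the leaf obtained from threshold $x$.

**Lemma 2** *For each $n$, let $M$ and $V$ be independent continuous random variables, and put $Q(x)=\mathbb P(V>x)$. Let $H:\mathbb R\to(0,n]$ be decreasing, with $H(s)=1$ and $s/\ell\to s_0>0$. Assume the following.*

- *(H1) $H$ and $Q$ are log-concave. Near $s_0$, the functions $-\ell^{-2}\log H(\ell x)$ and $-\ell^{-2}\log Q(\ell x)$ converge pointwise to differentiable functions, whose slopes at $s_0$ are $\lambda>0$ and $\gamma>0$ respectively.*
- *(H2) $-\log\mathbb P(M\le x)=(1+o(1))H(x)$, uniformly for $|x-s|\le1$.*

*Take $m'=n^{O(1)}$ independent copies of $(M,V)$, where $m'Q(s)\ge n^c$. Call a copy a winner if $V>M$, and define its threshold $\tau$ by (2). It is likely that every copy has $M>s-1$, that there are at least $m'Q(s)/2$ winners, and that the average of $H(\tau)$ over the winners is*

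$$\Big(1+\frac\gamma\lambda\Big)\int_0^1\Big(\frac{1+u^{s_0/\gamma}}2\Big)^{\lambda/s_0}du+o(1).\tag{4}$$

**Proof:** When convex functions converge to a differentiable limit, their slopes converge locally uniformly. Hence, uniformly for $|y|\le\ell$,

$$H(s+y/\ell)=e^{-(\lambda+o(1))y},\qquad \frac{Q(s+y/\ell)}{Q(s)}=e^{-(\gamma+o(1))y},\qquad \frac{\Psi(s+y/\ell)}{\Psi(s)}=e^{-(s_0+o(1))y}.\tag{5}$$

By (H2), $H(M)$ converges in distribution to a standard exponential variable $\xi$, and

$$\mathbb P(M\le s-y/\ell)\le\exp(-\tfrac12e^{\lambda y/2})\qquad(0\le y\le\ell).$$

In particular, $\mathbb P(M\le s-1)$ is smaller than every power of $1/n$. Since $H\le n$ and $1/Q(s)=n^{O(1)}$, these bounds and (5) show that $H(M)$ and $Q(M)/Q(s)$ have bounded moments of every order.

Put $\theta=\gamma/\lambda$. By (5), the pair $(H(M),Q(M)/Q(s))$ converges in distribution to $(\xi,\xi^\theta)$. Therefore

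$$\mathbb P(V>M)=\mathbb E[Q(M)]\sim\Gamma(1+\theta)Q(s).$$

Conditioning on $V>M$ reweights the law of $M$ by $Q(M)$. Under this conditioning, $H(M)$ converges to a gamma variable with shape $1+\theta$, and its moments remain bounded. Also, $U=Q(V)/Q(M)$ is exactly uniform and independent of $M$. By (5) and (2), up to errors that tend to zero in probability,

$$\frac{\Psi(V)}{\Psi(M)}=U^{s_0/\gamma},\qquad \frac{\Psi(\tau)}{\Psi(M)}=\frac{1+U^{s_0/\gamma}}2,\qquad \frac{H(\tau)}{H(M)}=\Big(\frac{1+U^{s_0/\gamma}}2\Big)^{\lambda/s_0}.$$

Because $H(\tau)\le H(M)$, the conditional mean of $H(\tau)$ is (4) and its variance is bounded. Finally, $\Gamma(1+\theta)>0.8$. Chernoff's bound for the number of winners and Chebyshev's inequality for their average complete the proof. □

The next lemma, proved in Appendix 2, lets us check (H2). Write $q_i(x)=\Psi((x-\sqrt\rho W_i)/\sigma)$.

**Lemma 3** *Let $H$ and $s$ be as in Lemma 2, with $H$ satisfying (H1). Let $S^-\subseteq S\subseteq S^+$ be sets of negative cases such that the triples $(W_i,\mathbf 1\{i\in S^-\},\mathbf 1\{i\in S^+\})$ are independent and identically distributed over the negative cases. Suppose that $\mathbb E\sum_{i\in S^+}q_i(x)=(1-k/n)H(x)$ and*

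$$\mathbb E\sum_{i\in S^+}q_i(s-1)^2+\mathbb E\sum_{i\in S^+\setminus S^-}q_i(s-1)\le n^{-c}.$$

*Let $M$ be the maximum over $S$ of a column whose noise is independent of the factors and of these sets. It is likely that the law of $M$, given the factors and $S$, satisfies (H2).*

**Theorem 1** *Suppose that $k=1$ and $\alpha>1/(1-\rho)$. For both the unmodified tree and the restricted tree,*

$$R_n\longrightarrow\frac1{1-\rho}+\frac12.$$

**Proof:** For later use, we allow any $k=n^{o(1)}$ in the first step. Let $K$ be a set of $r$ positive cases, where $1\le r<\beta$. In a given column, let $V$ be the minimum over $K$ and $M$ the maximum over all negative cases. Given the factors, the columns are independent and identically distributed.

Take $H=n\Psi$, so that $s_0=\lambda=1$. The function $Q=\prod_{i\in K}q_i$ is log-concave. By (3), $\gamma=r/\sigma^2$ and

$$mQ(s)=n^{(\beta-r)/\sigma^2+o(1)}\ge n^c.$$

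Lemma 3 applies with all three sets equal to the set of negative cases, because (G1) gives

$$n\,\mathbb P(|Z_1|>s-1,\ |Z_2|>s-1)=n^{1-2/(1+\rho)+o(1)}\le n^{-c}.\tag{6}$$

Expression (4) now equals $\gamma+\frac12+o(1)$. It is therefore likely that some columns place all of $K$ above all negative cases, and that the average of $n\Psi(\tau)$ over these columns is

$$\frac r{1-\rho}+\frac12+o(1).\tag{7}$$

The corresponding statement at the lower end follows by symmetry.

When $k=r=1$, either tree chooses one of these columns uniformly and stops. The result follows from (7) and Lemma 1. □

By (1), independent predictors give a ratio below $3/2$ in this setting. With enough predictors, every correlation in $(0,1)$ gives a larger ratio. For example, $\rho=0.9$ gives $10.5$, although $\rho=1$ gives exactly 1.

### 3.3 The general case: A rare class with $k$ positive cases

**Theorem 2** *Suppose that $k=n^{o(1)}$ and $m=n^{\alpha+o(1)}$. The unmodified tree fit to purity has the following regimes.*

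**I.** *If $0<\alpha<1/2$, then $R_n\to1$.*

**II.** *If $1/2<\alpha<1+\rho$, then*

$$R_n\to(1+\theta)\int_0^1\Big(\frac{1+u^{1-\rho}}2\Big)^{\frac1{(1-\rho)\theta}}du,\qquad\text{where}\quad \theta=1+\rho-\rho\sqrt{\frac{\alpha(1+\rho)}{1-\alpha(1-\rho)}}.$$

**III.** *If $1+\rho<\alpha<1/(1-\rho)$, then $R_n\to0$. Moreover, $\log P_E/\log n\to-\alpha/(1+\rho)$ in probability.*

**IV.** *If $r<\alpha(1-\rho)<r+1$ for an integer $r\ge1$, then*

$$R_n=\frac1{1-\rho}+\frac{\lceil k/r\rceil}{2k}+o(1).$$

**Proof:** Consider a node with at least $n/2$ cases. If the smaller child of a split has $d$ cases, $h$ of them positive, then its score is

$$h^2/d+O(k^2/n),\tag{8}$$

where the error term is nonnegative. We use this to identify the splits, starting with regime IV.

*Step 1: Regime IV.* Choose $\delta\in(0,1)$ with $(r+1)(1-\delta)^2>\beta$. By (3) and a union bound, it is likely that no column has more than $r$ positive cases exceeding $(1-\delta)\ell$ in absolute value. By Chernoff's bound, it is likely that every column has at least $2k^2$ negative cases beyond this level at each end. It is also likely that (7) holds at both ends for every set $K$ of at most $r$ positive cases, with $|K|$ in place of $r$.

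Suppose that a node contains all negative cases and $k'\ge1$ positive cases, and put $r'=\min(r,k')$. Some split cuts off $r'$ positive cases and nothing else, and its score is at least $r'$. By (8), an optimal split has $h^2/d\ge r'-o(1)$. This gives $d\le2k^2$, and hence $h\le r'$. Since $h\le d$ are integers, it follows that $h=d=r'$.

All such splits tie. Thus the tree makes $\lceil k/r\rceil$ splits, each chosen uniformly from a union of the families of columns described in (7). The positive region is the union of the resulting half-spaces. Averaged over the tie-breaking, their probabilities sum to

$$\frac1n\Big[\frac k{1-\rho}+\frac{\lceil k/r\rceil}2+o(k)\Big].$$

They use different columns, and their thresholds exceed $s-1$ in absolute value. By (6), their pairwise intersections have total probability $o(1/n)$. This proves regime IV.

*Step 2: The extreme entries of the positive cases.* From now on $\beta<1$. Put $b=\sqrt\beta$. For a positive case $i$, let $t_i=\max_j|Z_{ij}|$, attained in column $J_i$. Let $B_i$ be the half-space of points at least as extreme as case $i$ in that column, on the same side. Call the columns $J_i$ *special* and the others *ordinary*. With $g=e^{-\omega^2}=n^{-o(1)}$, the following events are likely.

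- **(a)** Each $t_i$ is $(b+o(1))\ell$, and every other entry of row $i$ has absolute value at most $t_i-g$.
- **(b)** The $J_i$ are distinct, and $|Z_{iJ_{i'}}|\le b\ell/2$ for distinct positive cases $i,i'$.
- **(c)** No column has two positive cases exceeding $0.9b\ell$ in absolute value.

To see this, note that $b^2/\sigma^2=\alpha$. By (3), $|t_i/\ell-b|\le\delta$ fails with probability at most $e^{-\omega^2}$ for each fixed $\delta$ and large $n$. We can therefore let $\delta$ tend slowly to zero. Given the second largest absolute entry, the largest is distributed as an absolute entry conditioned to exceed it. The hazard rate in this range is $O(\ell)$, so a gap below $g$ has probability $O(\ell g)$. This proves (a). The $J_i$ are independent and uniform, and $J_{i'}$ is independent of row $i$, which gives (b). Event (c) fails with probability at most $mk^2n^{-1.62\alpha+o(1)}$.

By (G2), for a sufficiently small fixed $\delta$,

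$$\mathbb P\big(|Z_2|>(b-\delta)\ell\mid Z_1=u\big)\le n^{-c}\qquad\text{whenever }|u|\le(b+\delta)\ell.\tag{9}$$

Fix the positive rows. Take a positive case $i$ and one end of a column $j$, and let $x=\pm Z_{ij}$ be its value measured towards that end. We claim that it is likely that, for all these choices,

$$\#\{\text{negative cases beyond }x\}=n\Psi(x)(1+O(n^{-c})),\tag{10}$$

and that this remains true after deleting the cases in $\bigcup_{i'\ne i}B_{i'}$.

The deletion removes at most a fraction $n^{-c}$ of the probability $\Psi(x)$. For $x\le b\ell/2$, this holds because the union has probability at most $n^{-\beta+o(1)}$. For larger $x$, (b) shows that $j$ differs from every $J_{i'}$ with $i'\ne i$. We then use (9) together with $\Psi((b+\delta)\ell)\le n^{-c}\Psi(x)$. Both counts are binomial with mean at least $n^{1-\beta-o(1)}$, so Chernoff's bound proves the claim for all $2mk$ choices.

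*Step 3: The tree cuts off the half-spaces $B_i$ one at a time.* Suppose that the current node consists of the sample with some of the $B_i$ removed, and still has $k'\ge1$ positive cases. By (10), its size $N$ is at least $n/2$. For a remaining positive case $i$, the node has

$$d_i=n\Psi(t_i)(1+O(n^{-c}))=n^{1-\beta+o(1)}$$

cases in $B_i$, and only case $i$ among them is positive. Cutting them off scores at least $1/d_i$. The error in (8) is $O(n^{-c}/d_i)$. Every other split is worse than one of these cuts, as follows.

- If $h=0$, the score consists only of the error term.
- If $h\ge2$, then (c) and (10) give $d\ge n^{1-0.81\beta-o(1)}$, so the score is $o(1/d_i)$.
- Suppose that the only positive case in the smaller child is $i$, and the split uses a different column or end from $B_i$. Since $\Psi(t_i-g)\ge(1+2g)\Psi(t_i)$, (a) and (10) give $d\ge(1+g)d_i$. The resulting loss exceeds the error term because $g=n^{-o(1)}$.
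- If it uses the same column and end, its score is $1/d+(k'-1)^2/(N-d)$. This decreases on $d_i\le d\le2d_i$ and is below $1/d_i$ for $2d_i<d\le N/2$.

By induction, each positive case $i$ is sent to its own cell $C_i$. Let $S_i$ be the set of negative cases in that cell. Then $S_i^-\subseteq S_i\subseteq S_i^+$, where $S_i^+$ consists of the negative cases in $B_i$, and $S_i^-$ consists of those that also lie in no other $B_{i'}$.

It is likely that the two negative cases adjacent to $i$ in column $J_i$ are within $n^{-c}$ of it. Indeed, an interval of that length on either side has expected count $n^{1-\beta-c+o(1)}$. Conditioning on this column and applying (9) shows that it is also likely that neither case lies in another $B_{i'}$. Consequently, $C_i$ is $B_i$ with its boundary moved outwards by at most $n^{-c}$, minus some of the other half-spaces, similarly enlarged.

Within $C_i$, case $i$ is extreme in column $J_i$. One more split therefore isolates it. The tree chooses that split uniformly among all columns in which case $i$ is extreme within $C_i$.

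*Step 4: The cases inside a cell.* To avoid conditioning on the likely events above, we now define $C_i$ and $S_i$ by running the cuts of Step 3 with the $B_i$ as the only candidates. With the same tie-breaking, this agrees with the tree on a likely event.

Let $\mathcal F$ contain the factors, the indices $J_i$, the special columns, and this tie-breaking. It determines $C_i$ and $S_i$. Given $\mathcal F$, the ordinary columns are independent and identically distributed, with independent entries. The noise of the negative cases is unchanged, while the entry of positive case $i$ is truncated to $[-t_i,t_i]$. Estimate (3) remains valid for $x<b$.

Fix $i$. By symmetry, take $B_i=\{Z_1\le-t_i\}$, and define

$$H(x)=n\,\mathbb P(Z_1\le-t_i,\ Z_2>x).$$

For fixed $x\ge-\rho b$, (G1) gives

$$H(x\ell)=n^{\,1-\beta-(x+\rho b)^2/(1-\rho^2)+o(1)}.\tag{11}$$

The exponent vanishes at

$$s_0=\sqrt{(1-\beta)(1-\rho^2)}-\rho b.$$

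Informally, the negative cases in the cell reach up to $s_0\ell$ in an ordinary column, whereas the entries of case $i$ range from $-b\ell$ to $b\ell$. Squaring shows that $s_0>b$ exactly when $\alpha<1/2$, and $s_0<0$ exactly when $\alpha>1+\rho$. These comparisons distinguish the three remaining regimes. We need two further facts.

**(F1)** Fix $x\in(0,b)$. Given $Z_1\le-t_i$ and $Z_2>(x+o(1))\ell$, each of the events $Z_3>(x+o(1))\ell$ and $|Z_3|>(b+o(1))\ell$ has probability at most $n^{-c}$.

Indeed, under the first two constraints, the quadratic form in (G1) has the unique minimizer $(-b,x,\rho(x-b)/(1+\rho))$. Its last coordinate lies in $(-b,0)$. Either additional constraint therefore strictly increases the minimum.

**(F2)** Fix $v$ with $|v+\rho b|<s_0+\rho b$ and $|v|<b/\rho$, and fix a sufficiently small $\delta>0$. It is likely that every ordinary column has a case of $S_i^-$ within $\delta\ell$ of $v\ell$. If $|v|<b$, this also holds for the special columns other than $J_i$.

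To prove this, consider the event $\{-t_i-\delta\ell\le Z_1\le-t_i,\ |Z_j-v\ell|\le\delta\ell\}$. The first condition on $v$ and (G1) give it probability at least $n^{-1+c}$. The second gives $\rho(b+|v|)/(1+\rho)<b$. By (G2), a fraction $1-o(1)$ of this probability thus lies outside every $B_{i'}$ defined by a third column. If $j=J_{i'}$ and $|v|+\delta<b$, the event misses $B_{i'}$ as well. The failure probability for each column is at most $\exp(-n^c)$.

*Step 5: Regime I.* Here $s_0>b$. Apply (F2) to the ordinary columns with $v=\pm v_1$, where $b<v_1<\min(s_0,b/\rho)$, and to the special columns with $v=\pm0.9b$. By (a) and (b), case $i$ is extreme within its cell only in column $J_i$.

Its leaf is therefore an interval in that column, minus some of the other enlarged half-spaces. On the uniform scale, the length $\Delta_i$ of the interval is half the distance between the two negative neighbours of case $i$. Given the positive rows, the negative values in this column are independent and uniform. Case $i$ is at distance $n^{-\beta+o(1)}\gg1/n$ from the boundary. Hence $n\Delta_i$ has mean $1+o(1)$ and a bounded second moment. By (9), the leaf has probability $\Delta_i(1-O(n^{-c}))$. Summing over $i$ gives $R_n\to1$.

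*Step 6: Regime II.* Here $0<s_0<b$. In an ordinary column, let $M$ be the maximum over $S_i$ and $V$ the entry of case $i$. We apply Lemma 2 conditionally on $\mathcal F$.

Both $H$ and $Q$ are log-concave, since marginals of log-concave functions are log-concave (Prékopa, 1973). By (11) and (3), (H1) holds with

$$\lambda=\frac{s_0+\rho b}{1-\rho^2},\qquad\gamma=\frac{s_0}{1-\rho}.$$

Also, $mQ(s)=n^{(b^2-s_0^2)/\sigma^2+o(1)}\ge n^c$. Fact (F1) with $x=s_0$ bounds both sums in Lemma 3, so (H2) is likely. Since $\gamma/\lambda=\theta$ and $s_0/\gamma=1-\rho$, expression (4) is the limit claimed in regime II.

A winning column $j$ produces the leaf $C_i\cap\{Z_j>\tau\}$, where $\tau>s-1$. This leaf has probability

$$\frac{H(\tau)+O(n^{-c})}{n}.$$

Here (F1) bounds the part removed by the other half-spaces. The strip added to $B_i$ has width at most $n^{-c}$, and on it $n\varphi(u)\mathbb P(Z_2>s-1\mid Z_1=u)=n^{o(1)}$.

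It remains to count the other optimal splits. At most $k$ use special columns. The rest use ordinary columns in which case $i$ is the minimum. Choose $v_1$ with $s_0<v_1<\min(b,s_0+2\rho b)$, and apply (F2) with $v=-v_1$ and $\delta<v_1-s_0$. Each such column must have $V<-(v_1-\delta)\ell$. By (3) and Markov's inequality, it is likely that there are at most $n^{-c}mQ(s)$ of them.

The tree thus picks a uniformly chosen winner with probability $1-O(n^{-c})$. Summing over $i$ and using Lemma 1 proves regime II.

*Step 7: Regime III.* Here $-\rho b<s_0<0$. Fix $0<\delta<|s_0|/2$, and define $M$ and $V$ as in Step 6. Averaging over the negative cases, (11) and (3) give

$$\mathbb P(M\ge-\delta\ell)\le H(-\delta\ell)\le n^{-c},\qquad \mathbb P(|V|>\delta\ell)\le n^{-c}.$$

By Markov's inequality, it is likely that all but a fraction $n^{-c}$ of the columns are ordinary and satisfy $M<-\delta\ell\le V\le\delta\ell$. Each of these isolates case $i$, so it is likely that the tree chooses one of them.

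Since $\Phi(V)/2\le\Phi(\tau)\le\Phi(V)$, the threshold lies between $-2\delta\ell$ and $\delta\ell$. By (F1) for the lower bound and (G1) for the upper bound, the probability of the leaf lies between

$$n^{-1+o(1)}H(\delta\ell)\quad\text{and}\quad n^{-1+o(1)}H(-2\delta\ell).$$

The upper bound is at most $n^{-1-c}$, so Lemma 1 gives $R_n\to0$. As $\delta\to0$, both exponents tend to $-\beta/(1-\rho^2)=-\alpha/(1+\rho)$. Summing over the $k=n^{o(1)}$ leaves proves the remaining claim. □

Across regime II, $\theta$ decreases from 1 to 0. The limit is strictly increasing in $\theta$ and tends to 0 with it. At $\theta=1$, the integrand lies between $\sqrt u$ and $(1+u)/2$, so the limit lies between $4/3$ and $3/2$. The bias therefore changes direction exactly once in this regime.

The calculation of $\Delta_i$ in Step 5 holds for every $\beta<1$. For $k=1$, it shows that the restricted tree has $R_n\to1$ throughout regimes I to III. Table 1 compares the two trees.

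**Table 1** Limits of $R_n$ for one positive case and $m=n^\alpha$ predictors. The values are calculated from (1), Theorems 1 and 2, and the preceding paragraph

| $\alpha$ | Restricted tree, independent predictors | Restricted tree, $\rho=1/2$ | Unmodified tree, $\rho=1/2$ |
|---|---|---|---|
| 0.25 | 1 | 1 | 1 |
| 0.75 | 1 | 1 | 1.218 |
| 1.25 | 1.5 | 1 | 0.643 |
| 1.75 | 1.5 | 1 | 0 |
| 2.25 | 1.5 | 2.5 | 2.5 |

### 3.4 A case with fixed prevalence

Now let the minority class be a fixed fraction of the data, and take enough predictors that one of them separates the classes. With independent predictors, the threshold falls between two consecutive uniform order statistics, and the bias vanishes. With correlated predictors, it does not.

**Theorem 3** *Suppose that $k/n\to p\in(0,1/2)$ and $m\ge e^{Cn}$, where $C=C(\rho)$ is sufficiently large. Put $A_x=(\sqrt\rho W-x)/\sigma$, with $W$ standard normal, and let $t$ be the unique maximizer of*

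$$\psi(x)=p\,\mathbb E\log\Phi(A_x)+(1-p)\,\mathbb E\log\Phi(-A_x).$$

*Then $P_E\to p^*=\Psi(t)$ in probability. For every $\rho\in(0,1)$, we have $p<p^*<1/2$. Moreover, $p^*/p\to1/(1-\rho)$ as $p\to0$.*

**Proof:** The function $\psi$ is strictly concave and tends to $-\infty$ at both ends, so $t$ exists and is unique. Condition on the factors. In one column, let $V$ be the smallest positive value and $M$ the largest negative value. Put $D(x)=\mathbb P(M<x<V)$. This is a product of log-concave functions, and the law of large numbers gives $n^{-1}\log D(x)\to\psi(x)$ in probability.

Since $\mathbb P(V>M)\ge D(t)$, a separating column exists with probability tending to 1 if $C>-\psi(0)$. This bound depends only on $\rho$. Given that the selected column has the positive cases on top, it has the law of one column conditioned on $V>M$. The other orientation is symmetric.

On $\{V>M\}$, the density of $V$ is $D(x)$ times the sum of the hazard rates of the positive entries. With probability tending to 1, this sum is $O(n(1+|x|))$ for all $x$. For fixed $\delta>0$, concavity also gives, with probability tending to 1,

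$$D(x)\le D(t)e^{-cn|x-t|}\qquad\text{for }|x-t|\ge\delta.$$

Integrating shows that $\mathbb P(V>t+\delta\mid V>M)\to0$. The same argument gives $\mathbb P(M<t-\delta\mid V>M)\to0$. Hence $\tau\to t$ and $P_E\to\Psi(t)$.

Let $\mu=\varphi/\Psi$ be the normal hazard rate. Then

$$\sigma\psi'(x)=(1-p)\,\mathbb E\mu(A_x)-p\,\mathbb E\mu(-A_x).\tag{12}$$

This is positive at $x=0$, so $t>0$ and $p^*<1/2$. Write $A=A_t$ and $w(a)=\mu(a)+\mu(-a)$. Since $\mu=w\Phi$, the equation $\psi'(t)=0$ gives

$$p=\frac{\mathbb E[w(A)\Phi(A)]}{\mathbb E[w(A)]},\qquad\text{whereas}\qquad p^*=\mathbb E[\Phi(A)].$$

The normal hazard rate is convex (Sampford, 1953). Thus $w$ is an even function that is nondecreasing in $|a|$, and it is not constant. On the other hand,

$$\mathbb E[\Phi(A)\mid |A|=a]=\tfrac12-\big(\Phi(a)-\tfrac12\big)\tanh(a\sigma t/\rho)$$

is strictly decreasing in $a$. Hence $w(A)$ and $\Phi(A)$ have negative covariance, and $p<p^*$.

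Finally, (12) forces $t\to\infty$ as $p\to0$. Since $\mu(a)-\max(a,0)$ is bounded, $\mathbb E\mu(-A)\sim t/\sigma$. A Gaussian integral gives $\mathbb E\varphi(A)=\sigma\varphi(t)$. For fixed $a>0$, the ratio $\mu(A)/\varphi(A)$ lies in $[1,1/\Phi(a)]$ on $\{A\le-a\}$, while

$$\mathbb E[\mu(A);A>-a]\le e^{-t^2/(2\rho)+O(t)}=o(\varphi(t)).$$

Letting $a$ increase gives $\mathbb E\mu(A)\sim\sigma\varphi(t)$. By (12), $p\sim\sigma^2\varphi(t)/t\sim(1-\rho)p^*$. □

## 4. Discussion

The idea of an effective number of predictors captures one part of our results. A typical positive case first becomes extreme on some predictor when $m$ is about $n^{1/(1-\rho)}$, compared with $n$ under independence. Between these values, correlation does reduce the bias of the restricted tree, as Phelps et al. (2025) anticipated. However, no effective value of $m\ge1$ in (1) can give a ratio above $3/2$ or below 1. Correlation also changes the size of the leaves that the selected predictors produce.

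Regime III gives a precise setting in which the traditional belief that trees neglect the minority class is correct. This neglect cannot be attributed to an unsuitable probability cutoff, because the tree outputs only 0 and 1. It comes from the final split, which uses a new predictor and places the positive leaf where two correlated predictors disagree.

The two effects call for different remedies. Suppose that ties in the final split are resolved in favour of the predictor used for the preceding split. The calculation in Step 5 then gives $R_n\to1$ throughout regimes I to III. The overprediction in regime IV is harder to remove, since it occurs for the restricted tree as well. Nor is it caused by midpoints. Placing each threshold at the innermost positive value replaces $\tau$ by $V$ in Lemma 2, and changes (4) to $(1+\theta)\mathbb E[U^{1/\theta}]=\theta$, where $\theta=\gamma/\lambda$. The ratio $R_n$ then still tends to $1/(1-\rho)$.

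Our analysis has limitations. It assumes one common factor and labels unrelated to the predictors, and it excludes the boundaries between regimes. The results are asymptotic, and we have not assessed their accuracy at practical sample sizes. Large values of $1/(1-\rho)$ require very many predictors.

The assumption $k=n^{o(1)}$ can be relaxed slightly. For each $\epsilon>0$, there is a $\kappa>0$ such that the formulas for $R_n$ hold to within $\epsilon$ for all large $n$ and all $k\le n^\kappa$. Otherwise, a sequence of counterexamples with $\kappa\to0$ would contradict Theorem 2. Fixed prevalence with polynomially many correlated predictors remains open, as does the effect of bootstrapping and predictor subsampling in random forests.

## 5. Conclusion

Correlation among uninformative predictors affects both the size and the direction of the bias in a tree fit to purity. As predictors are added, the same algorithm is first asymptotically unbiased, then favours the minority class, then ignores it, and finally overpredicts it by a factor of at least $1/(1-\rho)$. Each predictor is uniform and unrelated to the outcome throughout. Results for independent predictors therefore give neither an upper nor a lower bound on the bias with correlated predictors.

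## Appendix 1

We prove Lemma 1. Consider the path from the root to a positive leaf. At most $k-1$ splits on it separate positive cases from each other. Every other split removes only negative cases, and has score $k'^2/N'$ if it leaves $N'$ cases, $k'$ of them positive.

By optimality, such a split removes all negative cases up to the first positive case at that end. If the remaining node is impure, it therefore has a split of score at least 1. If the next split again removes only negative cases, it must leave at most $k^2$ cases. The path consequently has length at most $L=2k+k^2$. This also holds for the restricted tree when $k=1$.

A positive leaf is thus defined by at most $L$ inequalities. Each is specified by a column, a direction, and the two cases whose midpoint is used. There are at most $(2mn^2+1)^L$ specifications. Fix one and condition on its defining cases. If the resulting region has probability above $\epsilon$, it misses all the other negative cases with probability at most $e^{-\epsilon(n-k-2L)}$.

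Take $\epsilon=CL\log(n)/n$ with $C$ sufficiently large. A union bound shows that, with probability at least $1-n^{-2}$, every possible positive leaf has probability at most $\epsilon$. There are at most $k$ positive leaves. □

## Appendix 2

We prove Lemma 3. By Markov's inequality, it is likely that both sums in its hypothesis are at most $n^{-c/2}$. In particular, $\max_{i\in S^+}q_i(s-1)=o(1)$. Uniformly for $x\ge s-1$, the conditional law of $M$ then satisfies

$$-\log\mathbb P(M\le x)=-\sum_{i\in S}\log(1-q_i(x))=(1+o(1))\sum_{i\in S^+}q_i(x)+O(n^{-c/2}).$$

The last sum has mean $(1-k/n)H(x)$ and variance at most $n^{-c}$. Take a grid of mesh at most $\ell^{-2}$ in $[s-1,s+1]$, with $O(\ell^2)$ points. By Chebyshev's inequality, it is likely that the sum is within $n^{-c/3}$ of its mean at every grid point.

The estimate for $H$ in (5) uses only (H1). It shows that $H=n^{o(1)}$ on this interval, and that $H$ changes by a factor $1+o(1)$ between neighbouring grid points. Since the sum is monotone in $x$, (H2) follows. □
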